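# Pruning Plus a Constant Offset Matches Every Safe Monitor

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge device that screens inputs for a large server model must miss almost no adverse events, but it may raise false alarms, because the server corrects them. One expects that tolerating more false alarms permits a much smaller device. We prove that for linear read-outs of an arbitrary feature family it does not.

Suppose that, for each input distribution, some scheme of any kind compresses every norm-bounded read-out to $b$ bits, with no false negatives and a false positive rate of at most 99%. Then every such read-out can be pruned to $O(b)$ of its own features plus a constant offset. The pruned model lies above the original everywhere and makes no errors at all, at a margin larger by a constant factor.

More generally, any monitor that beats coin flipping is matched by a pruned model whose total error is at most the *smaller* of its two error rates. Neither the width nor the input dimension enters the bounds. For zero false negatives and a distribution-independent monitor, we prove a similar collapse for every symmetric model class.

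## 1 Introduction

Zhang, Soh, Feng, Zhou and Li [1] proposed splitting a large model $f$ into a small on-device function $u\ge f$ and a correction evaluated on a server. The device contacts the server only when $u$ crosses an alarm threshold. For a model $f=\sum_i a_i\phi_i$, they obtain $u$ by keeping a few features and adding a constant that covers the rest. They then bound the false positive and false negative rates of this construction.

The construction looks wasteful. A constant offset pays for the worst input at every input, although safety only requires the device to be right when it stays silent. A better device might use input-dependent error bars, a learned gate, hashing or distillation. It might be tailored to its user's data and forward all difficult inputs. This leads to the question behind [1]: *how small can a safe monitor be, and how much size can be saved by accepting false alarms?*

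We answer this question for every feature family.

1. **Optimality of the architecture.** Any $b$-bit monitors are matched by pruned models with $O(b)$ features and a constant offset (Theorem 1). The competing monitors may know the input distribution and evaluate all features for free.
2. **Collapse of the trade-off.** Up to a constant factor in the margin and a logarithmic storage factor, the optimal memory depends only on the smaller of the two error rates (Section 3.4). The range of error rates covered is exactly the non-trivial one, and a logarithmic storage factor is necessary (Section 4).
3. **Arbitrary architectures.** If one monitor without false negatives serves all distributions, its false alarms can be removed at nearly linear cost in memory. This holds for any class closed under negation, including deep networks with all weights free (Theorem 2).

**Related Work.** Gangrade, Acar and Saligrama [2] study edge–cloud prediction through brackets. For Boolean classes they lower-bound cloud usage in terms of VC dimension. Shattering does not capture the cost of safety for real-valued models. In the example of Section 4.2, the shattering dimension at margin $\epsilon$ is $O(\epsilon^{-2}\log m)$, while safety costs $\Omega(m)$ bits.

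Bloom filters [3] are the classical way to trade false positives for memory. Indyk, Narayanan and Woodruff [4] prove one-sided lower bounds for the specific task of frequency estimation. The generic way to make a sketch correct on all inputs is repetition and a union bound, as in [5]. This multiplies the size by the logarithm of the number of distinguishable inputs, which can be as large as the width of the network. Theorem 1 has no such factor.

Sparse approximation in convex hulls goes back to Maurey [6]. Reis and Rothvoss [7] bound its error by a sum of vector balancing constants. Li and Siegel [8] bound it by entropy numbers in Hilbert spaces. These results start from a two-sided hypothesis in the norm of the conclusion. Ours starts from one-bit answers that may be false alarms on most inputs.

The main new step is Proposition 3, which derives a balancing property from such answers. Its transport computation follows Cordero-Erausquin [9]. The rounding step uses Rothvoss's projection argument [10], which is also analysed under a "Gaussian codimension" hypothesis in [11]. Theorem 2 combines the separating trees of Rudelson and Vershynin [12] with the idea behind the comparison of Las Vegas and deterministic one-way communication [13].

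## 2 Monitoring by Arbitrary Compression

### 2.1 Problem Formulation

Let $\Omega$ be a measurable space of states. Let $\Phi$ be any family of measurable features $\Omega\to[-1,1]$, for example the last hidden layer of a network. The models are the finite combinations

$$\mathcal F=\Big\{\sum_i a_i\phi_i:\ \phi_i\in\Phi,\ \sum_i|a_i|\le1\Big\}.$$

An adverse event occurs when $f(x)$ exceeds a threshold $\gamma\in\mathbb R$.

A **$b$-bit monitor** consists of an encoder and a decoder that share a random seed. The encoder maps $(f,\gamma)$ to $b$ bits. The decoder maps these bits to an alarm set $A\subset\Omega$. Both are measurable and otherwise unrestricted.

### 2.2 Performance Metrics

For a distribution $\mu$ and a margin $\epsilon>0$, we use the metrics of [1]:

$$\mathrm{FN}=\mu\big(\{f>\gamma+\epsilon\}\setminus A\big),\qquad \mathrm{FP}=\mu\big(\{f<\gamma-\epsilon\}\cap A\big).$$

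A monitor has **rates $(\eta,\delta)$** for $\mu$ if $\mathbb E\,\mathrm{FN}\le\eta$ and $\mathbb E\,\mathrm{FP}\le\delta$ for every $f$ and $\gamma$. The expectations are over the seed.

Let $B(\epsilon,\eta,\delta)$ be the least integer $b\ge1$ such that every finitely supported $\mu$ has a $b$-bit monitor with these rates. The entire monitor may depend on $\Phi$ and $\mu$.

Replacing $(f,\gamma,A)$ by $(-f,-\gamma,\Omega\setminus A)$ exchanges the two rates, so we assume $\eta\le\delta$. Define the **advantage**

$$\Delta=(1-\sqrt\eta)^2-\delta.$$

If $\Delta\le0$, a biased coin achieves the rates (Section 4.1). Without false negatives, $\Delta=1-\delta$.

### 2.3 Model Decomposition

A **pruned monitor** for $f$ is a function

$$u=\sum_{i=1}^n c_i\phi_i+t,\qquad \sum_i|c_i|\le2,$$

whose features are among those of $f$. Let $N(t,\eta)$ be the least $n$ such that, for every $f\in\mathcal F$ and every distribution $\mu$, some pruned monitor satisfies

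$$f<u<f+2t\tag{1}$$

outside a set of $\mu$-measure at most $\eta$.

The alarm set $\{u>\gamma\}$ then has $\mathrm{FN}+\mathrm{FP}\le\eta$ at margin $2t$, for all thresholds at once. Wherever (1) holds, we also have the exact decomposition $f=u-s\sigma(v)$ of [1]. Here $\sigma$ is the sigmoid, $s=2t$ and $v=\sigma^{-1}((u-f)/s)$.

## 3 Theoretical Analysis

The letters $C,c$ denote positive absolute constants.

**Theorem 1.** *For every feature family, every $\epsilon>0$, and all $0\le\eta\le\delta$ with $\Delta>0$,*

$$N\Big(\frac{C\epsilon}{\Delta},\,\eta\Big)\ \le\ \frac{C}{\Delta^2}\,B(\epsilon,\eta,\delta).$$

*When $\eta=0$, the pruned monitor can be chosen to satisfy (1) at every point of $\Omega$.*

Section 3.1 shows that small monitors force a balancing property of the features. Section 3.2 uses this property to prune.

Write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector in $\mathbb R^k$. We use four classical facts.

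- **Prékopa [14].** The one-dimensional marginals of a log-concave density are log-concave, and so are their tail functions.
- **Hargé [15].** If $Y$ has density proportional to $e^{-V(y)-|y|^2/2}$ with $V$ even and convex, then $\mathbb E h(Y)\le\mathbb E h(G)$ for every convex $h$.
- **Brenier–McCann [16, Theorems 2.12 and 4.8].** For probability densities $d_0,d_1$ with finite second moments, some gradient $T=\nabla\varphi$ of a convex function pushes $d_0$ to $d_1$. It satisfies $d_0(y)=d_1(Ty)\det D^2\varphi(y)$ for $d_0$-almost every $y$, where $D^2\varphi$ is the Alexandrov Hessian.
- **Gaussian concentration.** If $h$ is 1-Lipschitz, then $\Pr(h(G)>\mathbb Eh(G)+a)\le e^{-a^2/2}$ for $a>0$.

Until the proof of Theorem 1 at the end of Section 3.2, assume that $\Omega$ and $\Phi$ are finite and that $\eta>0$. Fix an integer $b\ge B(\epsilon,\eta,\delta)$, and put

$$q=\sqrt\eta,\qquad p=\ln(1/\eta),\qquad w=8\epsilon/\Delta,\qquad \tau=(1-2q)w.$$

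Since $1-2q=(1-q)^2-\eta\ge\Delta$, we have $q<1/2$, $p>1$ and $\tau\ge8\epsilon$.

### 3.1 False Positive and False Negative Rates

For a Lipschitz function $V$ on $\mathbb R^k$, let $\nu_V$ be the probability measure with density proportional to $e^{-W}$, where $W(y)=V(y)+|y|^2/2$. For $Y\sim\nu_V$, integration by parts gives $\mathbb E\langle\nabla W(Y),Y\rangle=k$. Equivalently,

$$\mathbb E\langle\nabla V(Y),Y\rangle=k-\mathbb E|Y|^2.\tag{2}$$

The first lemma couples a random model to a copy about which the stored message says nothing.

**Lemma 1.** *Let $M$ be a measurable function on $\mathbb R^k$ with at most $2^{b+1}$ values. There are random vectors $Y,Z$, each with law $\nu_V$, such that $Y$ is independent of $M(Z)$ and*

$$\mathbb E\langle\nabla V(Y),Y-Z\rangle\le2b.$$

*Proof.* For each $j$ with $\pi_j=\nu_V(M=j)>0$, let $T_j=\nabla\varphi_j$ be the Brenier map from $\nu_V$ to $\nu_V(\cdot\mid M=j)$. Draw $Y\sim\nu_V$ and $J\sim(\pi_j)$ independently, and set $Z=T_JY$. Then $Z\sim\nu_V$, and $M(Z)=J$ almost surely.

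The change of variables formula gives

$$\ln\det D^2\varphi_J(Y)=\ln\pi_J+W(Z)-W(Y).$$

The expectation of the right side is $\sum_j\pi_j\ln\pi_j\ge-(b+1)\ln2\ge-2b$. For a positive definite matrix $H$ we have $\ln\det H\le\operatorname{tr}H-k$. Hence

$$-2b\le\mathbb E\operatorname{tr}D^2\varphi_J(Y)-k.$$

The Alexandrov Laplacian of a convex function is at most its distributional Laplacian. Integrate by parts against $e^{-W}$ times a smooth cutoff. The cutoff can then be removed by dominated convergence, because $T_j$ and $\nabla W$ lie in $L^2(\nu_V)$. This gives

$$\mathbb E\operatorname{tr}D^2\varphi_j(Y)\le\mathbb E\langle\nabla W(Y),T_jY\rangle.$$

Using $k=\mathbb E\langle\nabla W(Y),Y\rangle$, we obtain $\mathbb E\langle\nabla W(Y),Y-Z\rangle\le2b$. Finally, subtract $\mathbb E\langle Y,Y-Z\rangle=\frac12\mathbb E|Y-Z|^2\ge0$. ∎

Next we construct a hard prior over models together with a hard input distribution. Fix $\psi_1,\dots,\psi_k\in\mathcal F$. For $z\in\mathbb R^k$ and $a\in\mathbb R$, define

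$$f_z=\frac1{2k}\sum_{i=1}^kz_i\psi_i,\qquad \rho(a)=(|a|-\tau)_+.$$

By Cauchy–Schwarz, $f_z\in\mathcal F$ whenever $|z|\le2\sqrt k$.

**Lemma 2.** *There are weights $\lambda_x\ge0$, $x\in\Omega$, with the following properties. Let $V(z)=\sum_x\lambda_x\rho(f_z(x))$ and $Y\sim\nu_V$. Then, for every $x$:*

- *(a) $\Pr(f_Y(x)>\tau)\le q$, with equality if $\lambda_x>0$.*
- *(b) If $\lambda_x>0$, then $\Pr(f_Y(x)\ge\tau-4\epsilon)\le q+\Delta/4$.*
- *(c) $\mathbb E\big[|f_Y(x)|\,1_{\{|f_Y(x)|>\tau\}}\big]\le4qw$ and $\mathbb E|f_Y(x)|^p\le(5w)^p$.*

*Proof.* Let $P_x(\lambda)$ be the probability in (a). It is continuous in $\lambda$. Put $L=k/(\tau q)$. Consider the self-map of $[0,L]^\Omega$ that replaces each $\lambda_x$ by $\lambda_x+P_x(\lambda)-q$, clipped to $[0,L]$. By Brouwer's theorem it has a fixed point.

At this point, $P_x\le q$ if $\lambda_x=0$, and $P_x=q$ if $0<\lambda_x<L$. If $\lambda_x=L$, then $P_x\ge q$, and (2) together with the symmetry of $Y$ gives

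$$k\ge\sum_{x'}\lambda_{x'}\,\mathbb E\big[|f_Y(x')|1_{\{|f_Y(x')|>\tau\}}\big]\ge2L\tau q=2k.$$

This is impossible, so (a) holds.

Let $\xi=f_Y(x)$. If $\xi$ is identically zero, then $\lambda_x=0$ and nothing remains to prove. Otherwise $\xi$ has an even log-concave density, which is non-increasing on $[0,\infty)$. When $\lambda_x>0$, it follows that

$$\Pr(\tau-4\epsilon\le\xi\le\tau)\le\frac{4\epsilon}{\tau}\Big(\frac12-q\Big)=\frac\Delta4.$$

This proves (b).

The function $a\mapsto\Pr(|\xi|>a)$ is log-concave on $[0,\infty)$. It equals 1 at 0 and is at most $2q$ at $\tau$. Therefore, for $a\ge0$,

$$\Pr(|\xi|>\tau+a)\le2q\,e^{-a/w'},\qquad\text{where } w'=\frac{\tau}{\ln(1/(2q))}\le w.$$

Integrating gives $\mathbb E[|\xi|1_{\{|\xi|>\tau\}}]\le2q(\tau+w')\le4qw$.

The same bound shows that $|\xi|$ is stochastically dominated by $\tau+w'E$, with $E$ standard exponential. Since $(\mathbb EE^p)^{1/p}\le p$,

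$$(\mathbb E|\xi|^p)^{1/p}\le\tau+pw'=3\tau+(2\ln2)w'\le5w.\qquad∎$$

Now fix an arbitrary target distribution $\mu$, and write $\|\cdot\|$ for the $L^p(\mu)$ seminorm. Set

$$k_0=\lceil2\cdot10^6\,b/\Delta^2\rceil,\qquad R=2\cdot10^{10}\,w.$$

**Proposition 3.** *For all $k\ge k_0$ and $\psi_1,\dots,\psi_k\in\mathcal F$, the closed symmetric convex set*

$$K=\Big\{z\in\mathbb R^k:\ \Big\|\frac1k\sum_iz_i\psi_i\Big\|\le R\Big\}$$

*satisfies $\mathbb E\operatorname{dist}(G,K)^2\le10^{-4}k$.*

*Proof.* Take $\lambda$ and $V$ from Lemma 2, and let $\Lambda=\sum_x\lambda_x$. We first show that $Y\sim\nu_V$ satisfies

$$k-\mathbb E|Y|^2\le64\,b/\Delta^2.\tag{3}$$

If $\Lambda=0$, the left side is zero. So assume $\Lambda>0$.

*Step 1: run a monitor.* Take a $b$-bit monitor for the distribution $\mu^*=\lambda/\Lambda$. When $|z|\le2\sqrt k$, run it on $f_z$ with threshold $\gamma=\tau-3\epsilon$. For all other $z$, store one extra message meaning "always alarm".

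Apply Hargé's inequality to the convex function $(|z|^2-k)_+^2$. By Markov's inequality, the extra message has $\nu_V$-probability at most $2k/(9k^2)\le\Delta/4$.

Let $e_-$ and $e_+$ be the false negative and false positive rates averaged over $z\sim\nu_V$. Their means over the seed are at most $q^2$ and $\delta+\Delta/4$. We can therefore fix a seed for which

$$qe_++(1-q)e_-\le q(\delta+\Delta/4)+(1-q)q^2.\tag{4}$$

Let $M(z)$ be the resulting message.

*Step 2: the two copies must often differ.* Take $(Y,Z)$ from Lemma 1 and an independent $X\sim\mu^*$. Put $U=f_Y(X)$ and $U'=f_Z(X)$. Let $S$ be the event that the decoder, given $M(Z)$, is silent at $X$. By the definition of the rates,

$$e_-=\Pr(S,\ U'>\tau-2\epsilon),\qquad e_+=\Pr(S^c,\ U'<\tau-4\epsilon).$$

By Lemma 2(b),

$$\Pr(S)\ge\Pr(U'<\tau-4\epsilon)-e_++e_-\ge1-q-\Delta/4-e_++e_-.$$

Given $X$, the event $S$ depends only on $M(Z)$. The event $\{U>\tau\}$ depends only on $Y$, and by Lemma 2(a) it has probability exactly $q$. Thus $\Pr(U>\tau,\,S)=q\Pr(S)$. Using (4),

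$$
\begin{aligned}
\Pr(U>\tau,\ U'\le\tau-2\epsilon)&\ge q\Pr(S)-e_-\\
&\ge q(1-q-\Delta/4)-qe_+-(1-q)e_-\\
&\ge q\big[(1-q)^2-\delta-\Delta/2\big]=q\Delta/2.
\end{aligned}\tag{5}
$$

*Step 3: differences cost memory.* By convexity,

$$D=\rho(U')-\rho(U)-\rho'(U)(U'-U)\ge0.$$

On the event in (5), $D=\rho(U')+\tau-U'\ge2\epsilon$. Since $U$ and $U'$ have the same law, Lemma 1 gives

$$\epsilon q\Delta\le\mathbb ED=\mathbb E\big[\rho'(U)(U-U')\big]=\frac1\Lambda\,\mathbb E\langle\nabla V(Y),Y-Z\rangle\le\frac{2b}\Lambda.$$

By (2) and Lemma 2(c),

$$k-\mathbb E|Y|^2\le4qw\Lambda\le\frac{8wb}{\epsilon\Delta}=\frac{64b}{\Delta^2}.$$

This is (3).

*Step 4: return to the Gaussian.* Lemma 2(c) holds at every $x$, so $\mathbb E\|f_Y\|\le5w$ for our target distribution $\mu$. Markov's inequality gives $\Pr(Y\notin K)\le10w/R=5\cdot10^{-10}$. Hargé's inequality gives $\mathbb E|Y|^4\le3k^2$. Since $0\in K$, Cauchy–Schwarz yields

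$$\mathbb E\operatorname{dist}(Y,K)^2\le\mathbb E\big[|Y|^21_{\{Y\notin K\}}\big]\le4\cdot10^{-5}k.$$

The function $|z|^2-\operatorname{dist}(z,K)^2=\sup_{y\in K}(2\langle z,y\rangle-|y|^2)$ is convex. Applying Hargé's inequality to it, and then using (3) and $k\ge k_0$, we get

$$\mathbb E\operatorname{dist}(G,K)^2\le k-\mathbb E|Y|^2+\mathbb E\operatorname{dist}(Y,K)^2\le10^{-4}k.\qquad∎$$

**Remark.** The two rates play different roles. The false negative rate determines how far into the tail the prior can be calibrated, and hence the exponent $p$. The false positive rate only has to leave some probability of silence.

### 3.2 Approximation Error

Halving the support repeatedly would accumulate one error per halving. To avoid this, we combine rounding with a step that shrinks the part of the model still to be approximated.

**Lemma 4.** *Every $f\in\mathcal F$ can be written as $f=g+f'/4+h$, where $g$ has at most $k_0$ terms and coefficient $\ell_1$-norm at most 1, $f'\in\mathcal F$, and $\|h\|\le6R$.*

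*Proof.* Let $\|\cdot\|_{\mathcal C}$ be the seminorm given by the gauge of the symmetric convex set

$$\mathcal C=\{h:\|h\|\le R\}+\tfrac1{100}\mathcal F.$$

Put $k=k_0$ and fix $\psi_1,\dots,\psi_k\in\mathcal F$. Write $G=z+r$, where $z$ is the point of $K$ nearest to $G$. Then $\frac1k\sum_i r_i\psi_i\in(|r|/\sqrt k)\,\mathcal F$. By Proposition 3,

$$\mathbb E\Big\|\frac1k\sum_iG_i\psi_i\Big\|_{\mathcal C}\le1+\frac{100\,\mathbb E|r|}{\sqrt k}\le2.$$

Now draw the $\psi_i$ independently from a distribution on $\pm\Phi\cup\{0\}$ with mean $f$, and let $g=\frac1k\sum_i\psi_i$. Symmetrization costs a factor 2, and replacing random signs by Gaussians costs a factor $\sqrt{\pi/2}$. Hence $\mathbb E\|f-g\|_{\mathcal C}\le2\sqrt{2\pi}<6$. So $f-g\in6\mathcal C$ for some sample, which proves the claim. ∎

**Lemma 5.** *In the setting of Proposition 3, some $z\in K\cap[-1,1]^k$ has more than $10^{-4}k$ coordinates equal to $\pm1$.*

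*Proof.* We follow [10]. Let $Q=[-1,1]^k$ and $\beta=10^{-4}$. For a set of indices $I$, let $K_I=K\cap\{z:z_i=0\text{ for }i\in I\}$.

Apply Proposition 3 with $\psi_i$ replaced by 0 for $i\in I$. This gives $\mathbb E\operatorname{dist}(G,K_I)^2\le|I|+10^{-4}k$. So $\mathbb E\operatorname{dist}(G,K_I)\le0.02\sqrt k$ whenever $|I|\le\beta k$. On the other hand,

$$\mathbb E\operatorname{dist}(G,Q)\ge\sqrt k\;\mathbb E(|G_1|-1)_+\ge0.16\sqrt k.$$

There are at most $(e/\beta)^{\beta k}\le e^{0.0011k}$ sets $I$ with $|I|\le\beta k$. A one-sided deviation of $0.06\sqrt k$ has probability at most $e^{-0.0018k}$. Thus, with probability at least $1/2$,

$$\operatorname{dist}(G,K_I)\le0.08\sqrt k<\operatorname{dist}(G,Q)\qquad\text{for all }|I|\le\beta k.$$

For such a $G$, let $z$ be its projection onto $K\cap Q$, and let $I=\{i:|z_i|=1\}$. The cube constraints outside $I$ are slack. So $z$ is also the projection of $G$ onto $K\cap\{y:|y_i|\le1\text{ for }i\in I\}$, a set that contains $K_I$. Therefore

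$$\operatorname{dist}(G,Q)\le|G-z|\le\operatorname{dist}(G,K_I),$$

which forces $|I|>\beta k$. ∎

**Proposition 6.** *Let $n=8\cdot10^4k_0$. Let $\Sigma$ be the set of combinations of at most $n$ features with coefficient $\ell_1$-norm at most 2. Every $f\in\mathcal F$ has some $g\in\Sigma$ with $\|f-g\|\le10R$.*

*Proof.* The set $\Sigma$ is compact. Put $E=\sup_{f\in\mathcal F}\min_{g\in\Sigma}\|f-g\|$, which is at most 1.

Given $f$, write $f=g+f'/4+h$ as in Lemma 4, and choose $g'\in\Sigma$ within $E$ of $f'$. Then $g+g'/4=\sum_ic_i\phi_i$ is within $6R+E/4$ of $f$. It has at most $n+k_0$ nonzero coefficients, and $\sum_i|c_i|\le3/2$.

Suppose it has more than $n$ nonzero coefficients. Let $k=n/4$, and take the $k$ nonzero coefficients of smallest modulus. Their moduli sum to at most $3/8$, and each is at most $1/(2k)$. Apply Lemma 5 to the corresponding functions $\psi_i=kc_i\phi_i\in\mathcal F$. After replacing $z$ by $-z$ if necessary, at least $10^{-4}k/2=k_0$ of its coordinates equal $-1$.

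Replace these $k$ coefficients by $c_i(1+z_i)$. This removes at least $k_0$ terms and moves the function by at most $R$. The coefficient norm is now at most $15/8$, so the new function lies in $\Sigma$.

In both cases $f$ is within $7R+E/4$ of $\Sigma$. Hence $E\le7R+E/4$, and $E\le10R$. ∎

*Proof of Theorem 1.* Let $\Omega$ and $\Phi$ be arbitrary, and let $b=B(\epsilon,\eta,\delta)$, which we may assume is finite. Fix $f$ and $\mu$, and restrict $\Phi$ to the finitely many features of $f$.

Partition $\Omega$ into finitely many measurable cells on which each of these features varies by at most $\epsilon$. Choose one point in each cell, obtaining a finite set $\Omega_0$. Move the $\mu$-mass of each cell to its chosen point. Restricting $\Phi$ and $\Omega$ in this way cannot increase $B$.

Suppose $\eta>0$, and apply Proposition 6 on $\Omega_0$. By Markov's inequality, $|f-g|<30R$ outside a set of mass at most $3^{-p}\le\eta$. The function $f-g$ has coefficient norm at most 3, so it varies by at most $3\epsilon$ on each cell. Therefore $u=g+t$ satisfies (1) outside a set of $\mu$-measure at most $\eta$, for any $t\ge30R+3\epsilon$. Here $n\le Cb/\Delta^2$ and $30R+3\epsilon\le C\epsilon/\Delta$.

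Suppose $\eta=0$. The given monitors also have rates $(\eta',\max\{\delta,\eta'\})$ for every $\eta'>0$. Choose $\eta'<1/|\Omega_0|$ so small that these rates have advantage at least $\Delta/2$. Repeat the argument with the uniform distribution on $\Omega_0$. The exceptional set has mass less than $1/|\Omega_0|$, so it is empty, and (1) holds on all of $\Omega$. ∎

**Remark.** The construction never consults the competing monitors. Only their existence is used. Unrolling Proposition 6 gives $O(\log(2+1/\epsilon))$ rounds. Each round needs a random sample, a convex feasibility problem and a Euclidean projection, and each random step succeeds with constant probability.

### 3.3 Arbitrary Model Classes

Theorem 1 uses the convexity of $\mathcal F$. When there are no false negatives and the monitor does not depend on $\mu$, symmetry alone gives a collapse.

**Theorem 2.** *Let $\mathcal V=-\mathcal V$ be any class of real functions. Suppose a single $b$-bit monitor for $\mathcal V$ has rates $(0,1-\Delta)$ at margin $\epsilon$ for every distribution, where $0<\Delta\le1$. Then, for every integer $r\ge2$ and every fixed threshold $\gamma$, there is a deterministic monitor with*

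$$\big\lceil(14rb/\Delta)^{r/(r-1)}\big\rceil$$

*bits that makes no error on any input at margin $11r\epsilon$.*

*Proof.* Put $h=3\epsilon$, $J=2r+3$, and $\gamma_j=\gamma+jh$ for $|j|\le J$. Let $\bar f$ denote $f$ clipped to $[\gamma_{-J},\gamma_J]$. Let $\mathcal P\subset\mathcal V$ be a finite set of at least two models whose clipped versions are pairwise more than $(2r+2)h$ apart in the uniform norm. Put $\kappa=(\log_2|\mathcal P|)^{-1/r}\le1$.

*A large tree.* A separating tree is a binary tree with models at its leaves. Each internal node carries a point $x$ and an index $j$, such that $f(x)\le\gamma_j$ at all leaves on one side and $f(x)\ge\gamma_{j+1}$ at all leaves on the other. We show by induction that every nonempty $\mathcal Q\subset\mathcal P$ contains the leaves of such a tree with at least $|\mathcal Q|^\kappa$ leaves.

This is clear for a single model. If $|\mathcal Q|\ge2$, there is a point $x$ at which some value $\bar f(x)$ is more than $(r+1)h$ from a median of these values. Suppose it lies above the median; the other case is symmetric.

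Let $\gamma_i$ be the first grid point at or above the median. Let $a_l$ be the fraction of $\mathcal Q$ with $\bar f(x)>\gamma_{i+l}$. Then $a_0\le1/2$ and $a_r\ge1/|\mathcal P|$. So the $r$ ratios $\log a_{l+1}/\log a_l$ have product at most $\kappa^{-r}$, and some $l<r$ satisfies $a_{l+1}^\kappa\ge a_l$.

Apply the induction hypothesis to the subsets $\{\bar f(x)\le\gamma_{i+l}\}$ and $\{\bar f(x)>\gamma_{i+l+1}\}$. The same inequalities hold for the unclipped values, so the two trees can be joined. The number of leaves is at least

$$|\mathcal Q|^\kappa\big((1-a_l)^\kappa+a_{l+1}^\kappa\big)\ge|\mathcal Q|^\kappa.$$

*Trees cost memory.* Let $f$ be a uniformly random leaf of the tree for $\mathcal P$. For each of the $2J$ midpoints $\gamma'=\gamma_j+h/2$, encode both $(f,\gamma')$ and $(-f,-\gamma')$. Let $M$ consist of these messages and the seed. The seed is independent of $f$, so $I(f;M)\le4Jb\le14rb$ bits.

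Consider a node labelled $(x,j)$, and apply the monitor's guarantee to the point mass at $x$. Silence for $(f,\gamma')$ has probability at least $\Delta$ on the low side and zero on the high side. For $(-f,-\gamma')$ the sides are reversed.

Conditionally on reaching the node, $M$ can therefore be degraded to the output of an erasure channel that reveals the side with probability $\Delta$. So it carries at least a $\Delta$ fraction of the conditional entropy of the side. The chain rule along the path to the leaf gives

$$14rb\ge I(f;M)\ge\Delta H(f)\ge\Delta(\log_2|\mathcal P|)^{1-1/r}.$$

*The exact monitor.* By this bound, a maximal separated set $\mathcal P$ is finite and can be indexed with the stated number of bits. Given $f$, store some $g\in\mathcal P$ with $\|\bar f-\bar g\|_\infty\le(2r+2)h<Jh$, and alarm when $\bar g>\gamma$. This is correct whenever $|f-\gamma|>Jh$, and $Jh\le11r\epsilon$. ∎

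**Remark.** Taking $r$ of order $\log(2b/\Delta)$ gives $O((b/\Delta)\log(2b/\Delta))$ bits at margin $O(\epsilon\log(2b/\Delta))$.

### 3.4 Summary and Practical Implications

**General Case.** Suppose there are $m$ features and $\epsilon\le1$. Take a pruned monitor with offset $\epsilon/2$ and remove the offset. Round its coefficients, and the threshold, so that each rounding contributes an error of at most $\epsilon/4$. Thresholds outside $[-1,1]$ need only a constant answer. Together with Theorem 1, this gives

$$c\Delta^2\,N\Big(\frac{C\epsilon}\Delta,\eta\Big)\le B(\epsilon,\eta,\delta)\le B(\epsilon,\eta,\eta)\le C\Big(1+N\Big(\frac\epsilon2,\eta\Big)\Big)\log\frac{2m}\epsilon.\tag{6}$$

In particular, take $\eta=0$ and $\delta=0.99$. With fewer than $cN(C\epsilon,0)$ bits, there is a distribution on which every safe monitor has a false positive rate above 99% for some model and threshold. With the memory on the right of (6), no false alarms are needed.

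**Power-law Decay.** Consider the series $\sum_ia_i\phi_i$ with $\phi_i\in\Phi$ and $|a_i|\le i^{-\alpha}$, where $\alpha>1$. Suppose that $b$-bit monitors with rates $(\eta,\delta)$ are available only for this class. Then $O(b/\Delta^2)$ features and an offset $C\alpha\epsilon/((\alpha-1)\Delta)$ still achieve (1) outside measure $\eta$.

To see this, note that the proof of Theorem 1 runs monitors only on combinations of at most $n$ features with coefficient norm at most 1, where $n=O(b/\Delta^2)$. The $i$-th largest coefficient of such a combination is at most $1/i$. Multiplying it by $n^{1-\alpha}$ therefore puts it in the class, so these combinations have monitors at margin $n^{\alpha-1}\epsilon$.

Now keep the first $n$ terms of the series, and discard a remote tail of coefficient norm at most $\epsilon$. Prune the remaining terms, whose coefficient norm is at most $n^{1-\alpha}/(\alpha-1)$. Thus the design in [1] needs one change: the tail should be sparsified and reweighted rather than dropped.

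**Distillation.** Suppose that, for each distribution, alarm sets from a student class of VC dimension $v\ge1$ achieve rates $(\eta,1/2)$, where $0<\eta\le1/100$. The class has an $\eta$-net in $L^1(\mu)$ of size $(1/\eta)^{O(v)}$ [17]. This net is a monitor with rates $(2\eta,1/2+\eta)$. By Theorem 1, a pruned monitor with $O(v\log(1/\eta))$ features has total error at most $2\eta$ at margin $C\epsilon$.

## 4 Validation on Explicit Examples

### 4.1 Sharpness

**The condition $\Delta>0$ is necessary.** Let $P=\mu(f>\gamma+\epsilon)$. If $P\le\eta$, the encoder stores "never alarm". Otherwise it stores "never alarm" with probability $\eta/P$, and "always alarm" with the remaining probability. The false negative rate is at most $\eta$. The false positive rate is zero in the first case, and in the second it is at most

$$(1-\eta/P)(1-P)\le(1-\sqrt\eta)^2.$$

So $B=1$ for every feature family when $\Delta\le0$.

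In the next two examples, $\Omega=\{1,\dots,m\}$ and the features are the indicators of single points.

**The factor $\Delta^{-2}$ is necessary.** Let $\eta=0$ and $0<\Delta\le1/8$. Write $\Omega_+=\{f>\gamma+\epsilon\}$. If $\mu(\Omega_+)\ge\Delta$, always alarm.

Otherwise, call a point heavy if its mass is at least $1/(2m)$. The heavy points have total mass at least $1/2$, and $\Omega_+$ contains at most $2\Delta m$ of them. Let the seed list $\lceil2e^{16\Delta^2m}\rceil$ independent random sets, each containing each heavy point independently with probability $4\Delta$.

Each listed set avoids $\Omega_+$ with probability at least $e^{-16\Delta^2m}$. So some listed set avoids it with probability at least $2/3$. Store the index of the first one and stay silent exactly on that set. If there is none, always alarm. When the stored set exists, its expected mass is at least $4\Delta(1/2-\Delta)\ge3\Delta/2$.

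Hence $B(\epsilon,0,1-\Delta)\le C(1+\Delta^2m)$ for every $\epsilon$. On the other hand, the model $f\equiv1/m$ shows that $N(t,0)=m$ for $t\le1/m$.

**A factor $\log m$ in (6) is necessary.** Let $\epsilon\le1$. If $\gamma\ge0$, then $|\Omega_+|\le1/\epsilon$. Hash the points into $\lceil2/\epsilon\rceil$ buckets, and alarm on the buckets that meet $\Omega_+$, as in a Bloom filter.

If $\gamma<0$, at most $1/\epsilon$ points have $f<\gamma-\epsilon$. Store the correct answer at each point of mass at least $\epsilon/2$, and alarm elsewhere.

Thus $B(\epsilon,0,1/2)\le C/\epsilon$, independently of $m$. However, $B(\epsilon',0,0)\ge\log_2m$ for every $\epsilon'<1/2$, since the $m$ indicators need distinct alarm sets at threshold $1/2$. False alarms can therefore save the cost of naming the retained features.

### 4.2 The Price of Safety

For every feature family and every $\eta>0$, sampling and Hoeffding's inequality give

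$$N(\epsilon,\eta)\le\lceil2\epsilon^{-2}\ln(2/\eta)\rceil.$$

We show that in the worst case every monitor needs this many bits, up to a constant factor. Take $\Omega=\{-1,1\}^m$, $\phi_i(x)=x_i$, $0<\eta\le1/100$ and $\epsilon\le c$. Let $b=B(\epsilon,\eta,1/2)$, and let $n=O(b)$ be as in Proposition 6.

Suppose $2n\le m$. Apply that proposition to $f=\frac1{2n}\sum_{i\le2n}x_i$ under the uniform distribution. Any $n$-term approximant leaves at least $n$ of these coordinates untouched. Conditioning on $n$ such coordinates and using the moment estimates for Rademacher sums [18],

$$C\epsilon\ge\frac1{2n}\Big\|\sum_{i\le n}x_i\Big\|_{L^p}\ge c\sqrt{\min\{1,p/n\}}.$$

So either $n>m/2$ or $n\ge cp/\epsilon^2$. That is,

$$B(\epsilon,\eta,1/2)\ge c\min\{m,\ \epsilon^{-2}\ln(1/\eta)\}.$$

Letting $\eta\to0$ shows that perfect safety costs $\Omega(m)$ bits, even when the false positive rate may be one half.

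## 5 Conclusion

For linear read-outs of any feature family, the memory needed for safe monitoring is governed by sparse approximation at the accuracy set by the smaller error rate. A pruned model with a constant offset, the architecture proposed in [1], is optimal up to a constant factor in the margin and a logarithmic factor in storage.

The comparison is worst-case over read-outs and input distributions, so a particular model on particular data may admit a smaller monitor. The theorem counts retained features, not the cost of evaluating each one. The absolute constants in our proof are large and have not been optimized.

## References

[1] C. Zhang, Y. S. Soh, L. Feng, T. Zhou, Q. Li. Collaborative inference for efficient remote monitoring. arXiv:2002.04759, 2020.

[2] A. Gangrade, D. A. E. Acar, V. Saligrama. Budget learning via bracketing. arXiv:2004.06298, 2020.

[3] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Comm. ACM* 13, 1970.

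[4] P. Indyk, S. Narayanan, D. P. Woodruff. Frequency estimation with one-sided error. arXiv:2111.03953, 2021.

[5] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. arXiv:1407.3740, 2014.

[6] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[7] V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

[8] Y. Li, J. W. Siegel. Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332, 2023.

[9] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161, 2002.

[10] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46, 2017.

[11] Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273, 2026.

[12] M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164, 2006.

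[13] P. Ďuriš, J. Hromkovič, J. Rolim, G. Schnitger. Las Vegas versus determinism for one-way communication complexity, finite automata, and polynomial-time computations. *STACS*, 1997.

[14] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[15] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130, 2004.

[16] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[17] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

[18] P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.* 84, 1993.
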